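# Minimax bounds for interaction-preserving discretization of multivariate data

Claude

*Autonomous unpublished manuscript*

**Abstract** How many bins does a discretization need to keep the patterns and interactions of $m$-dimensional data? We study the worst case over continuous distributions. A pattern is any axis-parallel box, and its loss is the mass on which it differs from the closest box of the grid. With $k$ bins per dimension, equal-frequency binning loses at most $\min\{1/2,m/k\}$. We prove that, as $m\to\infty$ and for all $k$ outside a window $m^{1\pm o(1)}$, no method improves even the leading constant, however much it knows about the joint distribution. The same holds up to constant factors for the distortion of interactions. Inside the window, multivariate information does help. For every fixed $\epsilon>0$, a polynomial-time algorithm keeps both errors within $\epsilon$ on every database using $o(m)$ bins per dimension, whereas for small $\epsilon$ all univariate methods need $\Omega(m)$. This saving grows extremely slowly. Finally, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the fewest bins achieving a fixed pattern loss $\epsilon\le1/7$ cannot be efficiently approximated within $m^{1-\delta}$ for any $\delta>0$.

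**Keywords** Discretization · Interaction preservation · Pattern mining · Minimax bounds · Induced matchings

## 1 Introduction

In exploratory data mining, the data is often discretized before anyone knows which patterns matter. The cut points must then serve all patterns at once. Nguyen et al. (2014) single this out as a key open question, and answer it with IPD, a method that chooses the bins of each dimension by looking at all the others. Their work, like that of Bay (2001) and Mehta et al. (2005), rests on the premise that knowing the joint distribution lets us preserve more with fewer bins. Experiments support this premise. We ask how much it can guarantee.

The baseline is simple. A box in $m$ dimensions has $2m$ faces. With $k$ equal-frequency bins, moving a face to the nearest cut point affects at most $1/(2k)$ of the data, so the loss is at most $m/k$. This bound seems wasteful. It ignores all interactions, and it charges every face for different objects, all of which would have to satisfy the other $2m-1$ constraints.

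A toy example shows why it can be tight. Place small clusters on the points of a large planar lattice, and let each dimension record the projection on one direction. Boxes then correspond to convex polygons. Take a lattice polygon with $2m$ corners, each extreme in one of the directions, and a box whose faces pass through these corner clusters. Rounding this box causes errors in $2m$ different places. Translating it moves every face through almost the whole range of its dimension, so no placement of cut points suits all translates.

We develop this into a general principle and find where it stops working. Our contributions are:

(a) **The minimax loss.** As $m\to\infty$, equal-frequency binning has the optimal worst-case pattern loss among all methods, including the constant, when $k\le m^{1-C/\log\log m}$ or $k\ge m\,2^{C\sqrt{\log m\log\log m}}$ for a constant $C$. There it is also optimal up to a constant factor for preserving interactions (Theorems 2 and 3).

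(b) **The number of bins.** Pattern loss $\epsilon$ takes $m^{1-o(1)}/\epsilon$ bins per dimension in the worst case, uniformly over $\epsilon\le0.49$ (Theorem 3).

(c) **A separation.** With $k=m$ bins, every univariate method has constant worst-case errors, while those of a polynomial-time multivariate algorithm tend to zero (Theorems 4 and 6).

(d) **The approximability.** Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, databases that need a constant number of bins for pattern loss $1/7$ cannot be told efficiently from those that need $m^{1-\delta}$, for any fixed $\delta>0$ (Theorem 5).

Section 2 defines the two errors and Sect. 3 covers earlier work. Section 4 gives the lower bounds, Sect. 5 the hardness result, and Sect. 6 the algorithm. Sections 7 and 8 discuss the results and conclude. The proofs are collected in the Appendix.

## 2 General notions

Data is a probability distribution $\mu$ of $(X_1,\dots,X_m)\in\mathbb R^m$. It is *continuous* if no $X_i$ has an atom. We identify a database of $n$ objects with its empirical distribution. We write $\log$ for the binary logarithm, and $\log^*m$ for the number of times it must be applied to bring $m$ down to at most 1.

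A *$k$-discretization* $dsc$ partitions each axis into at most $k$ intervals, called *bins*. A bin may be a single point. Products of bins are *cells*. A *pattern* is a box $R$, that is, a product of $m$ intervals, which may be empty or unbounded. A *grid pattern* is a box that is a union of cells. These are the patterns that a miner can express after discretization.

**Definition 1** [*Pattern loss*] With $R$ ranging over patterns and $R'$ over grid patterns,
$$\operatorname{loss}(\mu,dsc)=\sup_R\,\min_{R'}\,\mu(R\,\triangle\,R').$$

To measure interactions, we define the *reconstruction* $\mu^{dsc}$. Draw an object from $\mu$, and independently replace each coordinate by a fresh draw from its marginal distribution, conditioned on its bin. This keeps all marginals and all cell probabilities, and forgets everything else.

**Definition 2** [*Interaction distortion*]
$$\operatorname{dist}(\mu,dsc)=\sup_R|\mu(R)-\mu^{dsc}(R)|.$$

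The distortion is zero exactly when each $X_i$ is independent of the other dimensions given its bin, as one sees by resampling one coordinate at a time. This is the condition that Bay (2001) and Nguyen et al. (2014) aim for when merging bins. On a domain of volume 1, the distortion also bounds the interaction distance *ID* between $\mu$ and $\mu^{dsc}$, which is the $L^2$ distance of their cumulative distribution functions.

Let $R^+$ be the union of the cells that meet $R$, and $R^-$ the union of the cells inside $R$. The set $R^+$ is a grid pattern, and $\mu$ and $\mu^{dsc}$ agree on unions of cells. Hence both errors are at most
$$\operatorname{gap}(\mu,dsc)=\sup_R\mu(R^+\setminus R^-).$$

The best guarantee that any method can offer is
$$\Lambda(m,k)=\sup_{\mu\text{ continuous}}\ \inf_{k\text{-discretizations }dsc}\operatorname{loss}(\mu,dsc).$$
We define $\Lambda_{\rm dist}(m,k)$ in the same way from the distortion. Equal-frequency binning gives
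$$\Lambda(m,k)\le\min\{1/2,\ m/k\},\qquad\Lambda_{\rm dist}(m,k)\le\min\{1,\ 2m/k\}.\tag{1}$$
The term $1/2$ comes from choosing $R'$ to be empty or the whole space.

## 3 Related work

### 3.1 Univariate discretization

Bounds such as (1) go back at least to Srikant and Agrawal (1996), and quantile grids are a standard tool for approximating boxes (Matheny and Phillips 2018). Srikant and Agrawal show that equal frequencies optimize their bound on partial completeness. That bound depends only on the heaviest bin, so it does not limit methods that use the joint distribution. Gnewuch (2008) studies covers of boxes under the uniform measure. Our reconstruction is a checkerboard copula construction (see Lin et al. 2025) on a freely chosen grid.

### 3.2 Multivariate discretization

MVD (Bay 2001), CPD (Mehta et al. 2005) and IPD (Nguyen et al. 2014) use the joint distribution. The guarantees for IPD concern its own per-dimension score. For arbitrary distributions, we know of no earlier guarantee for all boxes with $o(m)$ bins, and no earlier lower bound nearly linear in $m$ that applies to every method.

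Work on *optimal discretization* treats a different problem, in which a grid must separate given points or classes (Călinescu et al. 2005; Kratsch et al. 2021; Kozma and Tan 2026).

### 3.3 Induced matchings and regularity

Our hard distributions adapt two known constructions. Theorem 2 uses the lattice spheres of Behrend (1946), translated as by Ruzsa and Szemerédi (1978). Theorem 3 uses a variant of the nearly complete graphs of Alon, Moitra and Sudakov (2013), who build on Fox and Loh (2012). Our part is the reduction to discretization. The frames defined below relax decompositions into induced matchings by giving each matching its own ranking. They differ from ordered Ruzsa–Szemerédi graphs (Behnezhad and Ghafari 2024; Pratt 2025), which have one global order on the matchings.

Our algorithm iterates weak regularity partitions (Frieze and Kannan 1999), found by conditioning as in Barak et al. (2011). Its analysis is in the spirit of the proof of the removal lemma by Fox (2011).

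## 4 Frames

### 4.1 From frames to lower bounds

The following notion captures what made the toy example hard.

**Definition 3** [*Frame*] An *$m$-frame* consists of a set $P$ of $N$ *sites*, bijective *rankings* $r_1,\dots,r_m:P\to\{1,\dots,N\}$, and nonempty sets $Y_1,\dots,Y_T\subseteq P$. Each *incidence* $(x,t)$, meaning $x\in Y_t$, is assigned a dimension $i(x,t)$ whose ranking puts $x$ first or last among the sites of $Y_t$.

Let $E$ be the number of incidences. Let $h$ be such that for every $x$ and $i$, at most $h$ indices $t$ have $i(x,t)=i$. The *density* and the *resolution* of the frame are
$$\beta=\frac E{NT},\qquad\rho=\frac E{hm}.$$

A single box can cut through all sites of $Y_t$, each with a different face. The density is the average mass of such a set. The resolution measures how many different places in a dimension then call for a cut point.

**Theorem 1** *For every $m$-frame there are continuous distributions $\mu$ on $\mathbb R^m$ and $\mu'$ on $\mathbb R^{m+1}$ such that, for every $k$, all $k$-discretizations satisfy*
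$$\operatorname{loss}(\mu,dsc)\ge\frac\beta2\cdot\frac\rho{\rho+k},\qquad\operatorname{dist}(\mu',dsc)\ge\frac\beta9\cdot\frac\rho{\rho+k}.$$
*The first bound holds even if $R'$ in Definition 1 may be any union of cells.*

### 4.2 Many bins

The toy example has $\beta=2m/N$ and $\rho\approx N$, which gives loss about $m/k$ once $k$ is much larger than $N$. Moving from the plane to a higher-dimensional lattice makes $N$ almost linear in $m$.

**Theorem 2** *There is a constant $C$ such that, as $m\to\infty$ and uniformly over $k\ge m\,2^{C\sqrt{\log m\log\log m}}$,*
$$\Lambda(m,k)=(1-o(1))\frac mk,\qquad\Lambda_{\rm dist}(m,k)=\Theta\Big(\frac mk\Big).$$

### 4.3 Few bins

There are also frames of density close to 1 whose resolution is almost linear in $m$.

**Theorem 3** *There is a constant $C$ such that, with $\kappa=m^{1-C/\log\log m}$, as $m\to\infty$ and uniformly over all $k$,*
$$\Lambda(m,k)\ge\Big(\frac12-o(1)\Big)\frac\kappa{\kappa+k},\qquad\Lambda_{\rm dist}(m,k)\ge\Big(\frac19-o(1)\Big)\frac\kappa{\kappa+k}.$$

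In particular, $\Lambda(m,k)=1/2-o(1)$ for $k\le m^{1-2C/\log\log m}$. On the hard distribution, every such discretization erases some pattern completely: no function of the discretized object predicts membership noticeably better than a coin flip.

Solving for $k$ and comparing with (1), the worst-case number of bins needed for pattern loss $\epsilon\le0.49$, or for distortion $\epsilon\le0.1$, is $m^{1-o(1)}/\epsilon$.

### 4.4 Univariate methods

We call a method *univariate* if its output depends only on the $m$ marginal distributions. For such methods, (1) has the right order for all $k$.

**Theorem 4** *Let $m\ge2$ and $k\ge1$. Every univariate method with $k$ bins per dimension has pattern loss at least $\frac m{4(m+k)}$ on some continuous distribution, and distortion at least $\frac{m-1}{18(m+k)}$ on some continuous distribution.*

## 5 Identifying the optimal discretization

The bounds above leave room for a method that uses few bins whenever the data at hand allows it. We show that recognizing such data is intractable.

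**Theorem 5** *Fix $\epsilon\in(0,1/7]$ and $\delta\in(0,1)$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm distinguishes, with bounded error, between $m$-dimensional databases for which*

1. *some discretization with at most $9/\epsilon$ bins per dimension has pattern loss at most $\epsilon$, and*
2. *every discretization with at most $m^{1-\delta}$ bins per dimension has pattern loss above $1/7$.*

Under the same assumption, the fewest bins achieving loss $\epsilon$ therefore cannot be efficiently approximated within $m^{1-\delta}$ for any $\delta>0$. For fixed $\epsilon$, quantile binning achieves the ratio $O(m)$, so the exponent is tight.

## 6 The EBD algorithm

The results so far suggest that (1) always has the right order. This is false near $k=m$, as we show with *exposure-based discretization* (EBD).

### 6.1 Algorithm

EBD builds a hierarchy of regions. Suppose an object lies on a face of a box. On each level, the regions that begin before the object's own region, in the direction of that face, turn out to lie almost entirely outside the box. A box of substantial support cannot lose much on many levels. So, with few exceptions, the object's region comes early on most levels. We call such objects *exposed*. They are rare, and only they need fine bins.

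A *direction* $j\in\{1,\dots,2m\}$ is one of the variables $Z_j=\pm X_i$. For a region $B$ of positive mass, let $\mu_B$ be $\mu$ conditioned on $B$, and let $Q_j(B,u)=\min\{z:\mu_B(Z_j\le z)\ge u\}$. Given an accuracy $\epsilon$ and a depth $L$, put
$$g=\lceil4(L+1)!/\epsilon\rceil,\qquad\gamma=1/g,\qquad b=1+\ln(4/\epsilon).$$

**Splitting.** The *tests* of $B$ are the sets $H=\{Z_j\le Q_j(B,r\gamma^3)\}$, one for each direction $j$ and each integer $1\le r<g^3$. For a partition of $B$, let $f_H$ be the indicator of $H$ minus its conditional expectation given the partition. Inner products are taken in $L^2(\mu_B)$.

The procedure $\mathrm{Split}(B,\lambda)$ starts with one part. While some test $H$ satisfies
$$\operatorname{avg}_{H'}\langle f_H,f_{H'}\rangle^2>\lambda^2,$$
it splits every part by $H$. The final parts of positive mass are the *children* of $B$.

**Exposure.** For a child $A$ of $B$, let $q_j(A)=Q_j(A,\gamma)$. Let $\theta_j(A)$ be the total $\mu_B$-mass of the children $A'$ of $B$ with $q_j(A')\le q_j(A)$. Writing $B_l(x)$ for the region of $x$ on level $l$, the exposed set is
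$$W_j=\Big\{x:\sum_{l=1}^L\theta_j(B_l(x))\le b\Big\}\ \cup\ \bigcup_{l=1}^L\big\{x:Z_j(x)<q_j(B_l(x))\big\}.$$

**Marking.** To *mark a set $W$ at precision $w$* in direction $j$, we mark the values $\min\{z:\mu(W\cap\{Z_j\le z\})\ge rw\}$ for all integers $1\le r<\mu(W)/w$. Every open interval without marks then carries at most mass $w$ of $W$. A mark $z$ for $-X_i$ is placed at $-z$ on axis $i$.

> **Algorithm 1: EBD**
> 1. Let level 0 consist of the region $\mathbb R^m$.
> 2. **for** $l=0$ **to** $L-1$: apply $\mathrm{Split}(B,\gamma^{11}/K_l)$ to each region $B$ of level $l$, where $K_l$ is the number of these regions. The children form level $l+1$.
> 3. **for each** direction $j$:
>    - mark $q_j(A)$ for all regions $A$ of levels $1,\dots,L$;
>    - mark $\mathbb R^m$ at precision $\epsilon/(8m\gamma)$;
>    - mark $W_j$ at precision $\epsilon/(8m)$.
> 4. On each axis, return as bins the marked points and the open intervals that remain.

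Let $\operatorname{tow}_0(u)=u$ and $\operatorname{tow}_{l+1}(u)=2^{\operatorname{tow}_l(u)}$.

**Theorem 6** *Let $\epsilon\in(0,1)$, $L\ge1$ and $m\ge\operatorname{tow}_L(8g^{22})$. For every distribution $\mu$ on $\mathbb R^m$, EBD returns a discretization with $\operatorname{gap}(\mu,dsc)\le\epsilon$ and at most*
$$45\cdot\frac m\epsilon\cdot\frac{b^L}{L!}$$
*bins per dimension.*

### 6.2 Parameter settings

We take the largest admissible depth.

**Corollary 1** *For fixed $\epsilon\in(0,1)$ and $m\to\infty$, EBD achieves pattern loss and distortion at most $\epsilon$ on every distribution with at most*
$$m\big/(\log^*m)^{(1-o(1))\log^*m}$$
*bins per dimension. With at most $m$ bins, it achieves errors at most $e^{-(1/4-o(1))\log^*m}$.*

In contrast, Theorem 4 shows that every univariate method with $m$ bins has worst-case pattern loss at least $1/8$.

### 6.3 Complexity analysis

Under the hypothesis of Theorem 6, its proof shows that there are at most $m$ regions and that each call of Split takes at most $m$ rounds. A region has fewer than $2mg^3\le m^2$ tests. On a database of $n$ objects, a round thus costs $O(nm^4)$ operations on rationals of polynomial length. The other steps only sort and count. EBD is therefore deterministic and runs in time polynomial in $n$ and $m$.

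## 7 Discussion

Our results concern the worst case, and they do not contradict the empirical success of IPD. They show that a guarantee with $m^{1-\delta}$ bins must restrict the data or the patterns. For example, if patterns constrain at most $d$ dimensions, equal-frequency binning has loss at most $d/k$. EBD proves that a separation exists, but its gain appears only in dimensions far beyond practice.

The lower bounds on the loss of Definition 1 also hold for finite databases, up to an additive $\sigma$. The sets $R\,\triangle\,R'$ have VC dimension $O(m)$. Hence, with probability at least $0.9$, a sample of $O(m/\sigma^2)$ objects estimates all their masses within $\sigma$ (Talagrand 1994), and changes the loss of every discretization by at most $\sigma$.

We have not determined the exact order of $\Lambda$ inside the window, nor the leading constant of $\Lambda_{\rm dist}$. The first question is tied to the Ruzsa–Szemerédi problem, because upper bounds for discretization imply bounds for induced matchings.

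**Corollary 2** *Fix $c>0$. If a graph with $N$ vertices and at least $cN^2$ edges is partitioned into $m$ induced matchings, then $m\ge N(\log^*N)^{(1/2-o(1))\log^*N}$ as $N\to\infty$.*

For comparison, the usual deduction from the removal lemma of Fox (2011) gives $m\ge N\,2^{\Omega(\log^*N)}$; see Alon et al. (2013, Sect. 3.1).

## 8 Conclusion

Preserving all patterns of arbitrary continuous data to a small error $\epsilon$ takes $m^{1-o(1)}/\epsilon$ bins per dimension. Outside a window around $k=m$, equal-frequency binning has the asymptotically optimal worst-case pattern loss. At $k=m$, using interactions beats every univariate method by an unbounded factor. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no efficient method comes close to the fewest bins on every database.

## 9 Appendix

### 9.1 Proof of Theorem 1

The *slot* of an incidence $e=(x,t)$ is the interval $(r_i(x)-1,r_i(x))$ on axis $i=i(e)$. Each such interval is the slot of at most $h$ incidences. The *endpoint of $e$* in a box is its lower endpoint in dimension $i(e)$ if that ranking puts $x$ first in $Y_t$, and its upper endpoint otherwise. For fixed $t$, different incidences have different endpoints.

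**Pattern loss.** Draw a uniform site $x$ and independent uniform $U_1,\dots,U_m\in(0,1)$. Let $\mu$ be the law of $X_i=r_i(x)-1+U_i$.

Fix a $k$-discretization. Its bin boundaries divide the slot of $e$ into $p_e$ open pieces, and $\sum_ep_e\le E+hmk$. Let $I_e$ be a longest piece. Define the box $R_t$ by placing the endpoint of each $e=(x,t)$ at the midpoint of $I_e$. All other endpoints are infinite.

An object with site $x\in Y_t$ satisfies the constraints of all other sites of $Y_t$, because these sites are extreme in their assigned rankings. Now condition on the site being $x$ and on $X_{i(e)}\in I_e$, where $e=(x,t)$. This event has probability at least $1/(Np_e)$. The cell of the object is then determined by the other coordinates, while membership in $R_t$ is a fair coin independent of them. So every union of cells differs from $R_t$ on mass at least $\sum_{x\in Y_t}1/(2Np_{(x,t)})$. By Cauchy–Schwarz, the average of this quantity over $t$ is
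$$\frac1{2NT}\sum_e\frac1{p_e}\ \ge\ \frac{E^2}{2NT(E+hmk)}=\frac\beta2\cdot\frac\rho{\rho+k}.\tag{2}$$

**Distortion.** Draw a uniform site $x$ and one uniform $U\in(0,1)$. Let $\mu'$ be the law of $X_0=U$ and $X_i=r_i(x)-1+U$. Put $z=1+k/\rho$ and $q=\lceil2z\rceil$, and divide $(0,1)$ into $q$ equal intervals $J$. Let $J_e$ be the translate of $J$ into the slot of $e$.

For each pair $(t,J)$ we define two boxes $R^0\subseteq R^1$, both requiring $X_0\in J$. For each $e=(x,t)$, the endpoint of $e$ is placed at an end of $J_e$, so that it admits $J_e$ in $R^1$ and excludes $J_e$ in $R^0$. Objects with site in $Y_t$ and $U\in J$ lie in $R^1\setminus R^0$. Hence
$$\sum_{t,J}\mu'(R^1\setminus R^0)\ge E/N.\tag{3}$$

Let $\tilde X$ be the reconstruction of $X$ under a $k$-discretization. Up to null sets, $\tilde X\in R^1\setminus R^0$ implies that $\tilde X_0\in J$ and that $\tilde X_{i(e)}\in J_e$ for some $e=(x,t)$.

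For $i\ge1$, let $\ell_i(v)$ be the length within $(0,N)$ of the bin containing $v$. Then $\int_0^Ndv/\ell_i(v)\le k$. The function $u\mapsto\Pr(\tilde X_0\in J\mid U=u)$ has integral $1/q$. Moreover, $X_i$ is uniform on $(0,N)$ with fractional part $U$. So, given that $X_i$ lies in a bin of length $\ell$, the event $\tilde X_0\in J$ has probability at most $\lceil\ell\rceil/(q\ell)\le(1+1/\ell)/q$. Given that bin, $\tilde X_i$ is uniform on it and independent of $\tilde X_0$. Thus
$$\Pr(\tilde X_0\in J,\ \tilde X_{i(e)}\in J_e)\le\frac1{Nq}\int_{J_e}\Big(1+\frac1{\ell_{i(e)}(v)}\Big)dv.$$
Summing over $J$ and $e$ gives
$$\sum_{t,J}\Pr(\tilde X\in R^1\setminus R^0)\le\frac{E+hmk}{Nq}=\frac{Ez}{Nq}.\tag{4}$$

Corresponding terms of (3) and (4) differ by at most $2\operatorname{dist}(\mu',dsc)$, and there are $Tq$ terms. Since $z/q\in[1/3,1/2]$,
$$\operatorname{dist}(\mu',dsc)\ge\frac\beta{2z}\cdot\frac zq\Big(1-\frac zq\Big)\ge\frac\beta{9z}.\qquad\square$$

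### 9.2 Proof of Theorem 2

Let $d=2+\lceil\sqrt{\log m/\log\log m}\,\rceil$ and $a=\lceil m^{1/(d-2)}\rceil$. The set $\{-a,\dots,a\}^d$ has at least $(2a)^d$ nonzero vectors, with at most $da^2$ different norms. Some sphere about the origin therefore contains at least $2^da^{d-2}/d\ge2m$ of them. Choose $m$ antipodal pairs $\pm s_1,\dots,\pm s_m$ on it.

Put $M=2ad^2$ and $P=\{1-a,\dots,M+a\}^d$. Ranking $i$ sorts $P$ by $\langle s_i,x\rangle$, with ties broken arbitrarily. For $t\in\{1,\dots,M\}^d$ let $Y_t=\{t\pm s_i:1\le i\le m\}$.

All $s_i$ have the same norm. So $t+s_i$ is the unique maximizer and $t-s_i$ the unique minimizer of $\langle s_i,\cdot\rangle$ on $Y_t$. Assigning dimension $i$ to both gives a frame with $h=2$, $E=2mT$, $\beta=2m/N$ and $\rho=T=M^d$. Also $T/N=(1+d^{-2})^{-d}\ge1-1/d$. Theorem 1 yields
$$\Lambda(m,k)\ge\Big(1-\frac1d\Big)\frac m{k+T},\qquad\Lambda_{\rm dist}(m+1,k)\ge\frac29\Big(1-\frac1d\Big)\frac m{k+T}.$$
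Finally,
$$T\le(4d^2)^d\,m^{1+2/(d-2)}=m\,2^{O(\sqrt{\log m\log\log m})},$$
which is $o(k)$ if $C$ is large enough. For the distortion we use the frame with $m-1$ rankings. The upper bounds are (1). $\square$

### 9.3 Proof of Theorem 3

Let $d$ be the largest integer with $(4a+1)^d\le m$, where $a=\lfloor d^{1/5}\rfloor$. Then $d=\Theta(\log m/\log\log m)$. Let $P=\{-a,\dots,a\}^d$. Maximality of $d$ gives $m<(4a+5)^{d+1}\le2^{O(d)}N$.

The number of integer vectors of squared norm at most $4d$ is at most
$$e^d\Big(\sum_{z\in\mathbb Z}e^{-z^2/4}\Big)^d\le e^d(1+2\sqrt\pi)^d\le13^d.$$
Greedy selection on the most populated sphere thus gives a set $V\subseteq P$ of vectors with equal norms and pairwise squared distances above $4d$, where $|V|\ge N/(13^d(da^2+1))$.

For $t\in V$ let $Y_t=\{x\in P:|\langle x,t\rangle|\le d\}$. For uniform $x\in P$, the variable $\langle x,t\rangle$ has mean zero and variance at most $da^4$. Chebyshev's inequality gives $|Y_t|\ge(1-d^{-1/5})N$.

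Label $(4a+1)^d$ of the dimensions by the vectors of $\{-2a,\dots,2a\}^d$, and set $i(x,t)=x+t$ for $x\in Y_t$. Let $S_i$ be the set of sites that have an incidence assigned to $i$. Ranking $i$ lists $S_i$ first and is otherwise arbitrary. We claim that
$$S_{i(x,t)}\cap Y_t=\{x\}\quad\text{for every incidence }(x,t).\tag{5}$$
Indeed, any other $y\in S_{i(x,t)}$ has the form $y=x+t-t'$ with $t'\in V\setminus\{t\}$. Then
$$\langle y,t\rangle=\langle x,t\rangle+\tfrac12\|t-t'\|^2>-d+2d=d,$$
so $y\notin Y_t$.

By (5), ranking $i(x,t)$ puts $x$ first in $Y_t$. We obtain a frame with $h=1$, $\beta\ge1-d^{-1/5}$ and $\rho=\beta N|V|/m\ge m\,2^{-O(d)}$. Theorem 1 gives both bounds, using $m-1$ rankings for the distortion. $\square$

This frame can be built in time polynomial in $m$. By (5), it also satisfies $|S_i|\le1+d^{-1/5}N=o(N)$ for all $i$.

### 9.4 Proof of Theorem 4

Take the sites $1,\dots,N$ with $N=m+k-1$, and let $Y_t=\{1,\dots,m\}$ for $t=1,\dots,k$. This time the rankings depend on $t$. In ranking $i$, site $i$ has rank $t$, and the other sites of $Y_t$ come after it. We assign dimension $i$ to the incidence $(i,t)$.

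The constructions of Sect. 9.1 give distributions $\mu_t$ and $\mu_t'$ whose marginals do not depend on $t$. A univariate method therefore returns one discretization for all $\mu_t$, and one for all $\mu_t'$.

The proof in Sect. 9.1 makes its estimates for each $t$ separately. To add them up, it uses only that the discretization is the same for all $t$ and that each slot occurs at most $h$ times. Here the slot of $(i,t)$ is $(t-1,t)$ on axis $i$, so $h=1$. The bounds of Theorem 1 thus hold on average over $t$, with $\beta=m/N$ and $\rho=k$.

Hence some $\mu_t$ has loss at least $m/(4N)$, and some $\mu_t'$ on $\mathbb R^{m+1}$ has distortion at least $m/(18N)$. Replacing $m$ by $m-1$ in the second bound finishes the proof. $\square$

### 9.5 Proof of Theorem 5

We use the following theorem of Khot, Minzer and Safra (2017, 2023). For every $\sigma>0$, it is NP-hard to distinguish graphs with an independent set containing a fraction $1-1/\sqrt2-\sigma$ of the vertices from graphs in which every independent set contains at most a fraction $\sigma$. We take $\sigma=\epsilon/200$.

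Given a graph with $w$ vertices, where $w$ is large, build the frame of Sect. 9.3 with $m_0=w^{\lceil2/\delta\rceil}$ rankings. Our data has a dimension $(v,i)$ for each vertex $v$ and ranking $i$. Thus $m=wm_0$ and $m^{1-\delta}\le m_0^{1-\delta/2}=o(\rho)$.

To draw an object, choose a uniform vertex $c$, a uniform site $x$, and uniform $U,U_{v,i}\in(0,1)$, all independently. Set
$$X_{v,i}=\begin{cases}U-1&\text{if $c$ is adjacent to $v$},\\ r_i(x)-1+U_{v,i}&\text{if $c=v$ and $x\in S_i$},\\ N+U&\text{otherwise.}\end{cases}$$

**A large independent set $I$ exists.** Fix a discretization with at most $m^{1-\delta}$ bins per dimension. For each $v\in I$, apply (2) to the dimensions $(v,\cdot)$. This gives an index $t_v$ with
$$\sum_{x\in Y_{t_v}}\frac1{2Np_{(x,t_v)}}\ge\frac12-o(1).$$
Let $R$ impose the lower endpoints of $R_{t_v}$ on the dimensions $(v,\cdot)$, for all $v\in I$.

Consider an object with vertex $c\in I$ and site $x\in Y_{t_c}$. By independence of $I$ and by (5), its value exceeds $N$ in every constrained dimension other than $(c,i(x,t_c))$. The noise in that one dimension affects no other coordinate. The fair-coin argument of Sect. 9.1 applies and shows that the loss is at least $(1-1/\sqrt2-\sigma)/2-o(1)$.

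**All independent sets are small.** Let $q=\lceil4/\epsilon\rceil$, and cut every axis at $-1+r/q$ and $N+r/q$ for $r=0,\dots,q$. This gives $2q+3\le9/\epsilon$ bins, one of which is $(0,N]$. Let $R$ be any box. An object in $R^+\setminus R$ violates an endpoint of $R$ in some dimension, in one of three ways.

1. *Its value there is $U-1$ or $N+U$.* Fix $c$ and $x$. The lower endpoints in such dimensions are lower thresholds on $U$. If $u^*$ is the largest, an object of $R^+$ that violates one has $u^*-1/q\le U\le u^*$. Upper endpoints are symmetric. These objects have mass at most $2/q$.

2. *The dimension is $(c,i)$ with $x\in S_i$, and the endpoint is an upper one.* Then $R^+$ admits no value above $N$ in this dimension. So all objects of $R^+$ with vertex $c$ have their site in $S_i$. Summing over $c$, these objects have mass at most $\max_i|S_i|/N=o(1)$.

3. *The dimension is $(c,i)$ with $x\in S_i$, and the endpoint is a lower one.* Then $R^+$ admits no negative value in this dimension. So $R^+$ contains an object with vertex $c$, but none with a vertex adjacent to $c$. The vertices for which this happens form an independent set, and their objects have mass at most $\sigma$.

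The loss is therefore at most $\epsilon/2+\sigma+o(1)$.

**Sampling.** Draw a database of $O(m/\sigma^2)$ objects. As noted in Sect. 7, with probability at least $0.9$ all losses change by at most $\sigma$. Only the order of the values on each axis matters for the optimal loss, and $O(\log m)$ random bits per uniform variable determine this order with high probability. For large $w$,
$$\frac{1-1/\sqrt2-\sigma}2-\sigma-o(1)>\frac17,\qquad\frac\epsilon2+2\sigma+o(1)\le\epsilon.$$
An algorithm distinguishing the two kinds of databases would thus put NP in BPP. $\square$

### 9.6 Proof of Theorem 6

**Step 1: splitting.** We claim that $\mathrm{Split}(B,\lambda)$ stops within $\lambda^{-2}$ rounds, and that afterwards every measurable $Y$ satisfies
$$\operatorname{avg}_H\langle\mathbf 1_Y,f_H\rangle^2\le\lambda.\tag{6}$$

After a split by $H$, the previous residual $f_H$ is constant on each part. Since $\|f_H\|\le1$, each $\|f_{H'}\|^2$ decreases by at least $\langle f_H,f_{H'}\rangle^2$. The average of these squared norms starts at most at 1 and falls by more than $\lambda^2$ in each round. This bounds the number of rounds.

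At termination, the Gram matrix of the $f_H$, divided by the number of tests, has Frobenius norm at most $\lambda$. Its largest eigenvalue is then at most $\lambda$. This gives (6), because $\|\mathbf 1_Y\|\le1$.

**Step 2: the number of regions.** Put $u_l=8K_l^2g^{22}$. Step 1 gives $K_{l+1}\le K_l2^{u_l/8}$, and so $u_{l+1}\le u_l2^{u_l/4}\le2^{u_l}$. Hence $u_L\le\operatorname{tow}_L(8g^{22})\le m$. Levels $1,\dots,L$ together contain at most $LK_L\le\gamma m$ regions.

**Step 3: the number of bins.** Fix $j$ and a region $B$. The children of $B$ with $\theta_j\le s$ have total $\mu_B$-mass at most $s$, because all of them count towards $\theta_j$ of the one with the largest $q_j$. So for $x\sim\mu$, given its regions on earlier levels, $\theta_j(B_l(x))$ stochastically dominates a uniform variable on $[0,1]$.

By induction on the levels, $\sum_l\theta_j(B_l(x))$ dominates a sum of $L$ independent uniform variables. Such a sum is at most $b$ with probability at most $b^L/L!$, the volume of a simplex. Also $\mu_A(Z_j<q_j(A))\le\gamma$ for every region $A$. Therefore
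$$\mu(W_j)\le b^L/L!+L\gamma.$$

The number of marks in direction $j$ is at most
$$\gamma m+\frac{8m\gamma}\epsilon+\frac{8m}\epsilon\Big(\frac{b^L}{L!}+L\gamma\Big)\le11\cdot\frac m\epsilon\cdot\frac{b^L}{L!},$$
since $(8L+9)\gamma\le3/L!$. Each axis has two directions, and $s$ marks produce $2s+1$ bins. As $m\ge L!$, the stated bound follows.

**Step 4: regular directions.** Fix a nonempty box $R$ and put $Y=R^+$. Call $j$ *irregular* if some region on levels $0,\dots,L-1$ has a test $H$ in direction $j$ with $|\langle\mathbf 1_Y,f_H\rangle|>\gamma^3$. By (6), a region on level $l$ has at most
$$2mg^3\cdot\frac{\gamma^{11}}{K_l}\cdot\gamma^{-6}=\frac{2m\gamma^2}{K_l}$$
such tests. So at most $2m\gamma^2L\le2m\gamma$ directions are irregular.

Call a region $A$ on levels $1,\dots,L$ *live* if $\mu_A(Y)\ge\gamma$, and *dead* otherwise. Let $\pi(B)$ be the total $\mu_B$-mass of the live children of $B$. We claim that for every regular $j$ and every child $A$ of $B$,
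$$Y\cap\{Z_j\le q_j(A)\}=\emptyset\quad\Longrightarrow\quad\theta_j(A)\le1-\pi(B)+2\gamma.\tag{7}$$

Let $H^*=\{Z_j\le q_j(A)\}$. Let $H$ be the largest test of $B$ in direction $j$ contained in $H^*$, or the empty set if there is none. Then $\mu_B(H^*\setminus H)\le\gamma^3$. As $Y\cap H=\emptyset$, summing over the children $A'$ of $B$ gives
$$\sum_{A'}\mu_B(A')\,\mu_{A'}(Y)\,\mu_{A'}(H)=\langle\mathbf 1_Y,\mathbf 1_H-f_H\rangle=-\langle\mathbf 1_Y,f_H\rangle\le\gamma^3.$$
With $H^*$ in place of $H$, the sum is at most $2\gamma^3$. Each live child with $q_j(A')\le q_j(A)$ contributes at least $\gamma^2\mu_B(A')$ to it. These children thus have total mass at most $2\gamma$. The dead children have mass $1-\pi(B)$, which proves (7).

**Step 5: the gap.** In direction $j$, consider the lowest bin that meets the projection of $R$. Let $F_j$ be the slab defined by this bin if the bin is an open interval, and let $F_j=\emptyset$ if it is a single point. A bin that meets an interval without lying inside it is not a single point, and is the lowest or the highest bin meeting that interval. Hence
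$$R^+\setminus R^-\subseteq Y\cap\bigcup_jF_j.$$

We discard four sets, each of mass at most $\epsilon/4$.

1. *Points of $Y$ in a dead region.* The maximal dead regions are disjoint, so these points have mass at most $\gamma\le\epsilon/4$.

2. *Points whose regions on levels $1,\dots,L$ are all live, but for which $\prod_{l=0}^{L-1}\pi(B_l(x))<\epsilon/4$.* Walk down from the root, always choosing a live child with probability proportional to its mass, and stopping if there is none. The walk follows a live path $B_0,\dots,B_L$ with probability $\mu(B_L)/\prod_{l<L}\pi(B_l)$. These probabilities sum to at most 1, which gives the bound.

3. *Points of $F_j$ for some irregular $j$.* By the marks for $\mathbb R^m$, their mass is at most $2m\gamma\cdot\epsilon/(8m\gamma)$.

4. *Points of $F_j\cap W_j$ for some $j$.* By the marks for $W_j$, their mass is at most $2m\cdot\epsilon/(8m)$.

We also discard the null set of points that lie in no region of level $L$. Suppose that a point $x\in Y\cap F_j$ remains. Then $j$ is regular and $x\notin W_j$. In particular, $Z_j(x)\ge q_j(B_l(x))$ for $l=1,\dots,L$.

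Each value $q_j(B_l(x))$ is marked, and $x$ lies in an open bin. So this whole bin lies above $q_j(B_l(x))$. It is the lowest bin of $Y$ in direction $j$, so (7) applies on every level. Using $1-\pi\le-\ln\pi$ and $2\gamma L\le1$, we get
$$\sum_{l=1}^L\theta_j(B_l(x))\le-\ln\prod_{l=0}^{L-1}\pi(B_l(x))+2\gamma L\le\ln(4/\epsilon)+1=b.$$
Thus $x\in W_j$, a contradiction. We conclude that $\mu(R^+\setminus R^-)\le\epsilon$. $\square$

### 9.7 Proofs of Corollaries 1 and 2

*Corollary 1.* Let $\epsilon$ be fixed, or let $\epsilon=e^{-L/4}$. In both cases $\log^*(8g^{22})=o(L)$, so the largest admissible depth is $L=(1-o(1))\log^*m$. For fixed $\epsilon$ we have $b^L/L!=L^{-(1-o(1))L}$, which gives the first claim.

For $\epsilon=e^{-L/4}$ we have $b\le L/4+2.5$, and hence $b^L/L!\le(eb/L)^L\le e^{10}(e/4)^L$. The number of bins is at most $45e^{10}m\,(e^{5/4}/4)^L$. Since $e^{5/4}<4$, this is at most $m$ for large $L$. $\square$

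*Corollary 2.* Take the vertices as sites, and let $Y_t$ be the neighborhood of each non-isolated vertex $t$. Let $i(x,t)$ be the matching containing the edge $xt$, and let ranking $i$ list the vertices of matching $i$ first. The matchings are induced, so this is a frame with $h=1$, $\beta\ge2c$ and $\rho\ge2cN^2/m$.

By Theorem 1, some distribution has loss at least $c/2$ whenever $k\le\rho$. Corollary 1 with $\epsilon=c/4$ therefore gives
$$2cN^2/m\le\rho\le m\big/(\log^*m)^{(1-o(1))\log^*m}.$$
A matching has at most $N/2$ edges, so $m\ge2cN$ and $\log^*m\ge\log^*N-1$ for large $N$. Solving for $m$ proves the claim. $\square$
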